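# The Price of an Unknown Transformation in Mixed Model Prediction of Finite Population Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poverty indicators and mean incomes of small areas are commonly predicted from a nested error model for transformed responses. In the parametric theory, estimating the model from $m$ areas adds a term of order $1/m$ to the mean squared error. We determine this term, the regret, when the transformation is an arbitrary continuous increasing function. For every transformation and every monotone indicator, we find the local minimax regret up to constant factors and show that a single rank-based predictor attains it. The order $1/m$ is attainable if and only if an explicit series converges. It is attained for all bounded poverty indicators, uniformly over all transformations. It is not attainable for the area mean, even when the data are normal or log-normal, and there the predictor is asymptotically minimax with the exact constant. For incomes with $p$ moments, the minimax regret is polynomially larger than $1/m$ for every finite $p$, and its exponent has a phase transition governed by the intraclass correlation.

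## 1 Introduction

Poverty maps are usually produced by linking a survey to census covariates through a random effect model (Molina and Rao, 2010; see Rao and Rao, 2026, for a recent review). The population has $m$ areas, area $i$ contains $N_i$ units with values $Y_{ij}$, and the targets are
$$
\mu_i=\frac1{N_i}\sum_{j=1}^{N_i}T(Y_{ij}) \tag{1}
$$
for a known monotone function $T$. The area mean and the FGT poverty measures (Foster et al., 1984) have this form. Because incomes are far from normal, the nested error model of Battese et al. (1988) is imposed on a transformed scale:
$$
H(Y_{ij})=x_{ij}^t\beta+v_i+\varepsilon_{ij}, \tag{2}
$$
with independent normal area effects $v_i$ and errors $\varepsilon_{ij}$.

Sugasawa and Kubokawa (2019) demonstrated that a wrong choice of $H$ is costly and estimated $H$ within a parametric family; see also Rojas-Perilla et al. (2020). They pointed out that the family may contain no correct member, and left a semiparametric treatment open. This raises a basic question: how much accuracy is lost if $H$ must be learned without restrictions?

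The loss is measured by the regret, which is the excess mean squared error over the best predictor. For the identity and the logarithm, the usual second-order approximations give regret of order $1/m$ (Prasad and Rao, 1990; Molina and Martín, 2018). In ordinary regression, the cost of estimating a transformation parameter was studied by Bickel and Doksum (1981) and Carroll and Ruppert (1981).

For unrestricted $H$, efficiency theory has concentrated on correlation and regression parameters (Klaassen and Wellner, 1997; Hoff and Basu, 2026). Rank-based normalization is already used in poverty mapping (Masaki et al., 2022), but we know of no regret bound for it. Model-free empirical Bayes methods (Ignatiadis et al., 2023) approach an oracle built from one unit fewer per area, so they do not answer the question either.

We answer it for every $H$ and $T$, with no smoothness assumption. The regret has two sources. The area's own observations must be carried to the normal scale, and the predictive distribution must be carried back. We give an explicit expression for each, prove that no predictor can improve on their sum locally, and construct a predictor that attains it. Three consequences follow.

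1. For bounded poverty indicators, the regret is $O(1/m)$ uniformly over all transformations. No parametric family is needed to obtain the parametric order.
2. For the area mean, the order $1/m$ is lost even at the normal model, where the local minimax regret is of order $\log\log m/m$.
3. For incomes with $p$ moments, the minimax regret is $m^{-\alpha+o(1)}$ with an explicit $\alpha<1$. Which source dominates changes at a critical value of $p$.

Several ingredients have precedents. Estimating $H$ by matching marginal distribution functions is in the spirit of Cuzick (1988), and our estimator of $\beta$ follows Cheng et al. (1995). Distribution-by-distribution optimality for a single heavy-tailed mean was studied by Dang et al. (2023). The factor $\log\log m$ comes from the same integral that governs the Wasserstein distance of a normal sample (Bobkov and Ledoux, 2019).

Section 2 defines the predictor and states the main theorem. Section 3 derives its consequences, and Section 4 discusses limitations. All proofs are in the Appendix.

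## 2 Rank-Transformed Mixed Model Prediction

### 2.1 Best predictor and regret

Let $\mathcal H$ be the set of continuous increasing bijections from an open interval $\mathcal Y$ onto $\mathbb R$. Since $H$ absorbs location and scale, we omit the intercept in (2) and take $v_i\sim N(0,\rho)$ and $\varepsilon_{ij}\sim N(0,1-\rho)$. The first $n_i$ units of area $i$ are sampled, and the covariates of all units are fixed and known.

**Assumption 1.** *(Design and parameters)* For known constants $\bar n$ and $C_0$:

1. $2\le n_i\le\bar n$ and $n_i<N_i$.
2. $|x_{ij}|\le C_0$, and the empirical covariance matrix of the sampled $x_{ij}$ has all eigenvalues at least $1/C_0$.
3. $|\beta|\le C_0$ and $1/C_0\le\rho\le1-1/C_0$.

The $N_i$ need not be bounded, and the model without covariates is included. Write $Z_{ij}=H(Y_{ij})$, $a_{ij}=x_{ij}^t\beta$ and
$$
\gamma_i=\frac{n_i\rho}{1+(n_i-1)\rho},\qquad \kappa_i=\rho\gamma_i,\qquad W_i=\frac{\gamma_i}{n_i}\sum_{j\le n_i}(Z_{ij}-a_{ij}).
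$$
Given the sample, a non-sampled $Z_{ij}$ follows $N(a_{ij}+W_i,1-\kappa_i)$. Let $k_i$ be the average of the $N(a_{ij},1-\kappa_i)$ densities over $j>n_i$.

We may take $T$ nondecreasing, and we let $g$ be the right-continuous version of $T\circ H^{-1}$. The best predictor is
$$
\tilde\mu_i=\frac1{N_i}\sum_{j\le n_i}T(y_{ij})+\Big(1-\frac{n_i}{N_i}\Big)\psi_i(W_i),\qquad
\psi_i(w)=\int g(z)k_i(z-w)\,dz. \tag{3}
$$
Our only requirement on $g$ is that this integral converge absolutely for all $w$. Then $\psi_i'(w)=\int k_i(b-w)\,dg(b)$. The regret of a predictor $\hat\mu$ is
$$
\mathrm{Reg}(\hat\mu,H)=\frac1m\sum_{i=1}^m E(\hat\mu_i-\tilde\mu_i)^2 .
$$
When $T(Y_{ij})$ has finite variance, this equals the average mean squared error of $\hat\mu$ minus that of $\tilde\mu$.

### 2.2 Estimation of the parameters and the transformation

To predict area $i$, we fit the model to the other areas. Let $\Phi$ be the standard normal distribution function, and $\Phi_2(\cdot,\cdot;\rho)$ its bivariate version with correlation $\rho$.

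For two units in different areas with covariate difference $d$, we have $P(Y>Y')=\Phi(d^t\beta/\sqrt2)$. Let $\hat\beta$ minimize the convex function
$$
\sum\Big\{\int_0^{d^t\beta}\Phi(s/\sqrt2)\,ds-1\{y>y'\}\,d^t\beta\Big\} \tag{4}
$$
over $|\beta|\le C_0$, where the sum runs over all such ordered pairs.

For two areas, the event that the first and second units of one exceed the corresponding units of the other has probability $\Phi_2(d_1^t\beta/\sqrt2,d_2^t\beta/\sqrt2;\rho)$, where $d_1,d_2$ are the covariate differences. Average this probability over pairs of areas, with $\beta=\hat\beta$. Let $\hat\rho\in[1/C_0,1-1/C_0]$ bring the average closest to the observed frequency.

Let $y_{(1)}\le\dots\le y_{(M^\circ)}$ be the observations outside area $i$, and let $R(y)$ count those not exceeding $y$. Let $F^\circ_\beta(z)$ be the average of $\Phi(z-x^t\beta)$ over their covariates. With $r=4\bar n$ and $[s]_a^b=\min\{\max(s,a),b\}$, we estimate $H$ and $H^{-1}$ by
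$$
\hat H(y)=(F^\circ_{\hat\beta})^{-1}\Big(\frac{[R(y)]_r^{M^\circ-r}}{M^\circ}\Big),\qquad
\hat G(z)=y_{(l)}\ \text{ with }\ l=\big[\lceil M^\circ F^\circ_{\hat\beta}(z)\rceil\big]_r^{M^\circ-r+1}.
$$
Compute $\hat k_i$ and $\hat W_i$ from $\hat\beta,\hat\rho,\hat H$, and put
$$
\hat\psi_i(w)=\int T(\hat G(z))\,\hat k_i(z-w)\,dz .
$$
The *rank-transformed predictor* $\hat\mu_i^R$ is (3) with $\hat\psi_i(\hat W_i)$ in place of $\psi_i(W_i)$. The integral is a finite weighted sum of the $T(y_{(l)})$. No bandwidth, basis or tail index has to be chosen.

### 2.3 Regret at an arbitrary transformation

Let $M=\sum_in_i$, and define
$$
F(z)=\frac1M\sum_{i}\sum_{j\le n_i}\Phi(z-a_{ij}),\qquad f=F',\qquad u=\min(F,1-F),
$$
$$
\delta(z)=\frac{\min\{1,(mu(z))^{-1/2}\}}{1+|z|}.
$$
Within the range of the data, $\delta(z)$ is the accuracy with which $H$ can be estimated at the level $z$.

Cut the real line at the points where $u=2^{-l}$, for $l=1,\dots,\lceil\log_2m\rceil$. Let $J=[z_-,z_+]$ be the interval between the extreme cuts, and cut its complement into intervals of length one. We call the resulting disjoint intervals $I$ *blocks*. Define
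$$
q_i(b)=\frac1{N_i-n_i}\sum_{j>n_i}\exp\Big\{-\frac{(b-a_{ij})^2}{2(1+\kappa_i)}\Big\},
$$
$$
A_i=E\Big[\psi_i'(W_i)^2\sum_{j\le n_i}\delta(Z_{ij})^2\Big],\qquad
B_i=\sum_I\Big(\int_I\delta\,q_i\,dg\Big)^2,
$$
$$
\mathcal R_m(H)=\frac1m\sum_{i=1}^m(A_i+B_i).
$$
Here $A_i$ is the cost of transforming the area's own observations, and $B_i$ is the cost of transforming back.

For $\Lambda\ge1$, define a neighborhood of $H$ and its minimax regret by
$$
\mathcal N_\Lambda(H)=\{H_1\in\mathcal H:\ |H_1-H|\le\Lambda\,\delta\circ H\},\qquad
\mathfrak M_\Lambda(H)=\inf_{\hat\mu}\sup_{H_1\in\mathcal N_\Lambda(H)}\mathrm{Reg}(\hat\mu,H_1).
$$
The infimum is over all predictors, including those that know $\beta$, $\rho$ and the center $H$.

**Theorem 1.** *Under Assumption 1, there are positive constants $c,C,m_0$, depending only on $\bar n$, $C_0$, $\dim\beta$ and $\Lambda$, such that for all $m\ge m_0$, all $H\in\mathcal H$ and all monotone $T$,*
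$$
c\,\mathcal R_m(H)\le\mathfrak M_\Lambda(H)\le\sup_{H_1\in\mathcal N_\Lambda(H)}\mathrm{Reg}(\hat\mu^R,H_1)\le C\,\mathcal R_m(H).
$$

The value $+\infty$ is allowed. Thus $\hat\mu^R$, which is told nothing about $H$, is within a constant factor of the best predictor designed for a small neighborhood of the truth.

## 3 Poverty Indicators and Area Means

In this section $m\to\infty$ along any sequence of designs satisfying Assumption 1, with $\beta$ and $\rho$ fixed. We write $a\asymp b$ when $a/b$ is bounded away from $0$ and $\infty$.

### 3.1 When the order $1/m$ is attainable

For integers $s$, put
$$
\Delta_s=g(s+1)-g(s),\qquad \mathcal S=\sum_{s\in\mathbb Z}\frac{\Delta_s^2}{1+|s|}.
$$
We say that $g$ has *moderate tails* if $\Delta_s>0$ and $\Delta_{s+1}\asymp\Delta_s$.

**Theorem 2.**

*(a) For $m\ge m_0$, $\mathcal R_m(H)\le C\mathcal S/m$. In particular, if $0\le T\le1$, then*
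$$
\sup_{H\in\mathcal H}\mathrm{Reg}(\hat\mu^R,H)\le C/m .
$$

*(b) If $\mathcal S=\infty$, then $m\,\mathfrak M_1(H)\to\infty$.*

*(c) If $g$ has moderate tails, then*
$$
\mathcal R_m(H)\asymp\frac1m\sum_{|s|\le\rho\sqrt{2\log m}}\frac{\Delta_s^2}{1+|s|}.
$$

Part (a) covers all FGT measures for positive incomes. For the area mean, part (c) applies to the transformations considered by Sugasawa and Kubokawa (2019) and gives Table 1.

**Table 1.** Order of the local minimax regret for $T(y)=y$.

| True transformation | Order of $m\,\mathfrak M_1(H)$ |
|---|---|
| Dual power, $\lambda>1$ | $1$ |
| Identity, or dual power with $\lambda=1$ | $\log\log m$ |
| Dual power, $0<\lambda<1$ | $(\log m)^{1/\lambda-1}$ |
| Logarithm, $\mathrm{Var}(\log Y_{ij})=\varsigma^2$ | $\exp(2\rho\varsigma\sqrt{2\log m})/\sqrt{\log m}$ |

The dual power transformation is $(y^\lambda-y^{-\lambda})/(2\lambda)$. The sinh-arcsinh transformation with tail parameter $b$ gives the same orders with $\lambda=b$.

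### 3.2 The exact constant

In the last three rows of Table 1, the rank-transformed predictor also attains the optimal constant. Put $V=F(1-F)/(Mf^2)$ and
$$
\mathcal R_m^*=\frac1m\sum_{i=1}^m\Big(1-\frac{n_i}{N_i}\Big)^2\frac{\gamma_i^2}{n_i^2}\sum_{j\le n_i}E\big[\psi_i'(W_i)^2\,V(Z_{ij})\,1\{Z_{ij}\in J\}\big].
$$

**Theorem 3.** *Suppose that $g$ has moderate tails and $\mathcal S=\infty$. Then*
$$
\limsup_{m\to\infty}\sup_{H_1\in\mathcal N_\Lambda(H)}\frac{\mathrm{Reg}(\hat\mu^R,H_1)}{\mathcal R_m^*}\le1\quad\text{for every }\Lambda,
\qquad
\lim_{\Lambda\to\infty}\liminf_{m\to\infty}\frac{\mathfrak M_\Lambda(H)}{\mathcal R_m^*}=1 .
$$

For example, for the mean of normal data with variance $\varsigma^2$ and common $n$ and $N$,
$$
\mathcal R_m^*\sim\Big(1-\frac nN\Big)^2\frac{\gamma^2\varsigma^2}{n^2}\,\frac{\log\log m}{m}.
$$

### 3.3 Heavy-tailed incomes

Upper tails of incomes are usually closer to Pareto than to log-normal. Let $T(y)=y$, $\mathcal Y=(0,\infty)$ and
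$$
\mathcal H_p=\{H\in\mathcal H:\ \max_{i,j}EY_{ij}^p\le1\},\qquad p\ge1 .
$$
Suppose that at least a fixed positive fraction of the areas have $n_i=\bar n$, and let $\kappa$ be their value of $\kappa_i$. Define
$$
p^*=\frac{2(1+\kappa-2\rho^2)}{1-\kappa},\qquad
\alpha(p)=\begin{cases}\dfrac2{1+\kappa}-\dfrac2p,&1+\kappa<p\le p^*,\\[3mm] \dfrac{p-1-\kappa}{p-1-\kappa+2\rho^2},&p\ge p^*.\end{cases}
$$

**Theorem 4.**

*(a) If $p>1+\kappa$, then*
$$
\inf_{\hat\mu}\sup_{H\in\mathcal H_p}\mathrm{Reg}(\hat\mu,H)=m^{-\alpha(p)+o(1)},
$$
*and $\hat\mu^R$ attains this rate for all such $p$ simultaneously. If $p<1+\kappa$, the minimax regret is infinite for all large $m$.*

*(b) If $p>\max\{1,\,2(1-\kappa_i)/(1+\kappa_i)\}$, then*
$$
\sup_{H\in\mathcal H_p}E\big[(\hat\mu_i^R-\tilde\mu_i)^2\mid Z_{i1},\dots,Z_{in_i}\big]=O(1/m),
$$
*uniformly over bounded values of the conditioning variables.*

The boundary $1+\kappa$ is Nelson's (1973) hypercontractivity exponent: it is the number of moments that guarantees a square integrable best predictor. Below $p^*$ the cost of transforming back dominates, and above $p^*$ the cost of transforming the area's own observations dominates.

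The simulation design of Sugasawa and Kubokawa (2019) has $\rho\approx0.28$ and $\bar n=50$. These values give $p^*\approx3.0$ and $\alpha(2)\approx0.58$. A finite variance therefore guarantees much less than the order $1/m$.

Part (b) shows that the loss is concentrated in unusual areas. An ordinary area keeps the parametric order even for some $p<2$, where an overall mean cannot be estimated at that order (Devroye et al., 2016). The richer areas reveal the upper part of $H$ to the others.

## 4 Conclusions and Discussion

We have determined the order of the regret caused by an unknown transformation, for every transformation and every monotone indicator. For bounded poverty indicators, leaving the transformation unrestricted preserves the parametric order. For means with light tails, the extra factor is unbounded, but it grows slowly and carries the small multiplier $\gamma_i^2/n_i^2$. For means with Pareto tails it is a power of $m$, so a regret of order $1/m$ requires assumptions on $H$ beyond moment conditions.

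The results have limitations. The lower bounds are minimax bounds, so a predictor may do better on a prespecified parametric family. We have not found the optimal constant when $\mathcal S<\infty$, and we do not claim that $\hat\mu^R$ attains it. We have assumed bounded $n_i$ and exact normality on some scale, and we have not examined numerical performance at moderate $m$. Growing $n_i$ would require a different estimator of $H$.

## Appendix

Throughout, $m$ is large and $L=\sqrt{2\log m}$. In A1–A4, the constants $c,C$ depend only on the quantities named in Theorem 1. We fix an area and drop the index $i$ where possible. Arguments given for the upper tail apply symmetrically to the lower tail.

### A1. Preliminaries

Since the $a_{ij}$ are bounded, Mills' ratio gives
$$
z_\pm=\pm L+O(1),\quad \frac fu\asymp1+|z|,\quad \frac{f'}f=-z+O(1),\quad \frac{q'}q=-\frac z{1+\kappa}+O(1). \tag{5}
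$$
Choose a point $b_I$ in each block and put $\delta_I=\delta(b_I)$. A block in $J$ has length $\asymp1/(1+|b_I|)$. For any block, $\delta\asymp\delta_I$ within distance $C/(1+|b_I|)$ of $I$. On $J$ we have $\delta^2\asymp u/(mf^2)$.

We have $mu\ge\sqrt m$ for $|z|\le L/2$, and $u$ is geometric along the blocks in $J$. Therefore
$$
\delta(z)\le\frac C{L+|z|},\qquad \sum_{I\subset J}(L\delta_I)^2\le C,\qquad \sum_{I\subset J}\frac{(1+|b_I|)^2}{m\delta_I^2}\le C. \tag{6}
$$
In particular, $(1+|z|)m^{-1/2}\le C\delta(z)$ on $J$.

With $K(x)=\int_x^\infty k$, we have
$$
\psi(w)=g(0)+\int\big[K(b-w)-1\{b\le0\}\big]\,dg(b). \tag{7}
$$
Let $\psi_J$ be (7) with the integral restricted to $J$. Let $\pi$ be the density of the sampled vector $Z=(Z_1,\dots,Z_n)$, and regard $W=W(Z)$ as a function of it. For $z\in\mathbb R^n$, let $z^c$ be the nearest point of $J^n$, and put $t=z-z^c$ and $W^c=W(z^c)$.

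**Lemma 1.** *Let $\eta=2\rho/(1+\kappa)$. Then $c\le\eta\le1-c$, and*
$$
k(b-W(z))\,k(b'-W(z))\,\pi(z)=\Gamma(b,b')\,\pi_{b,b'}(z),
$$
*where $\pi_{b,b'}$ is a mixture of normal densities with covariance $(1-\rho)\mathrm{Id}+\rho(1-\eta)\mathbf 1\mathbf 1^t$ and means $\frac12\eta(b+b')\mathbf 1+O(1)$. Moreover, $\Gamma(b,b')\le Cq(b)q(b')e^{-|b-b'|}$, and $\Gamma(b,b')\ge cq(b)q(b')$ when $b$ and $b'$ lie in the same block.*

*Proof.* The bounds on $\eta$ follow from $\rho^2\le\kappa\le\rho$. Given $Z$, let $U,U'$ be independent $N(W,1-\kappa)$ variables. Unconditionally they are standard normal with correlation $\kappa$, and each has covariance $\rho$ with every $Z_j$. Their joint density at $(x,x')$ is proportional to
$$
\exp\Big\{-\frac{x^2+x'^2}{2(1+\kappa)}-\frac{\kappa(x-x')^2}{2(1-\kappa^2)}\Big\}.
$$
Given $(U,U')=(x,x')$, the vector $Z$ is normal with the stated covariance and mean $EZ+\frac12\eta(x+x')\mathbf 1$. Put $x=b-a_j$ and $x'=b'-a_{j'}$, and average over non-sampled $j,j'$. ∎

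Call $\Theta\ge0$ *regular* if it changes by at most a bounded factor when each coordinate moves by at most $1/L$ within $J^n$. Let $\partial$ be the set of points of $J^n$ within $1/L$ of its boundary.

**Lemma 2.** *For all $z$ and $0\le\vartheta\le1$,*
$$
\pi(z)\le\pi(z^c)e^{-cL|t|},\qquad
\psi_J'\big(W(z^c+\vartheta t)\big)^2\pi(z)\le\psi_J'(W^c)^2\pi(z^c)e^{-cL|t|}. \tag{8}
$$
*For regular $\Theta$,*
$$
\int_{z\notin J^n}\Theta(z^c)\pi(z^c)e^{-cL|t|}\,dz\le C\int_\partial\Theta\pi,
\qquad\text{so}\qquad E\,\Theta(Z^c)\le C\int_{J^n}\Theta\pi. \tag{9}
$$

*Proof.* Consider a normal density $\pi_*$ with mean $\mu\mathbf 1+O(1)$, where $|\mu|\le\eta L+C$, and covariance $(1-\rho)\mathrm{Id}+\rho'\mathbf 1\mathbf 1^t$, where $0\le\rho'\le\rho$. At $\vartheta=0$, the derivative of $\log\pi_*(z^c+\vartheta t)$ is
$$
-\frac1{1-\rho}\sum_jt_j\big\{(z_j^c-\mu)-\gamma'(\bar z^c-\mu)+O(1)\big\},
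$$
where $\bar z^c$ is the mean of the coordinates and $0\le\gamma'\le\gamma$. If $t_j>0$, then $z_j^c=z_+\ge\bar z^c$, so the braces contain at least $(1-\gamma')(z_+-\mu)-C\ge cL$. The case $t_j<0$ is symmetric. By concavity, the derivative is at most $-cL|t|$ for all $\vartheta\ge0$.

Taking $\pi_*=\pi$ gives the first inequality in (8). For the second, apply the bound on $[0,\vartheta]$ to the components of $\pi_{b,b'}$ with $b,b'\in J$, and on $[\vartheta,1]$ to $\pi$. Then integrate with respect to $dg(b)\,dg(b')$.

In (9), each coordinate outside $J$ integrates to a factor at most $C/L$. Since $\Theta\pi$ is regular, this factor can be exchanged for integration over the adjacent interval of length $1/L$ inside $J$. ∎

Put $\Theta_1(z)=\psi_J'(W(z))^2\sum_j\delta(z_j)^2$, which is regular, and $A^\circ=\int_{J^n}\Theta_1\pi$.

**Lemma 3.** *We have $A^\circ\le A\le C(A^\circ+B)$ and $E\{\psi(W)-\psi_J(W)\}^2\le CB$.*

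*Proof.* The blocks outside $J$ have unit length, and $\delta(b)\asymp1/|b|$ on them. Hence
$$
\iint_{b,b'>z_+}e^{-|b-b'|}\,\frac{q(b)q(b')}{bb'}\,dg(b)\,dg(b')\le CB. \tag{10}
$$
By (8) and (9), $\psi_J'$ contributes at most $CA^\circ$ to $A$. For $b,b'>z_+$, Lemma 1 and (6) give $\int\delta(z_j)^2\pi_{b,b'}\le C/(bb')$. So the part of $\psi'$ coming from $b>z_+$ contributes at most a multiple of (10).

For the last claim, (5) gives $q(b+x)\le q(b)e^{-bx/3}$ for $b>z_+$ and $x>0$. Thus
$$
E[K(b-W)K(b'-W)]=\int_b^\infty\!\!\int_{b'}^\infty\Gamma\le Ce^{-|b-b'|}\,\frac{q(b)q(b')}{bb'},
$$
and (10) applies again. ∎

### A2. Accuracy of the fitted quantities

Write $X=O_*(a)$ if, for every fixed $s$, the $L^s$ norm of $X$ with respect to the other areas is at most $C_sa$. By Hölder's inequality, these bounds multiply.

Let $\theta=(\beta,\rho)$ and $\hat h=\hat H\circ H^{-1}$. Let $\hat F$ be the empirical distribution function of the sampled $Z$'s in the other areas. Its mean is $F^\circ=F_\beta^\circ$, with density $f^\circ$. Uniformly on $J$, the tails and density of $F^\circ$ equal those of $F$ times $1+O(e^{CL}/m)$. Put
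$$
\zeta=\frac{\hat F-F^\circ}{f^\circ},\qquad
S=L\sup_{z\in\mathbb R}\big|\hat h(z)-[z]_{z_-}^{z_+}\big|+L^2|\hat\theta-\theta| .
$$

**Lemma 4.** *We have $\hat\theta-\theta=O_*(m^{-1/2})$, $S\le CL^2$ and $e^S=O_*(1)$. For $z\in J$,*
$$
\zeta(z)=O_*(\delta(z)),\qquad \hat h(z)-z=\zeta(z)+O_*\big(L\delta(z)^2+m^{-1/2}\big).
$$

*Proof.* The Hessian of (4) is at least $cm^2\mathrm{Id}$ on the parameter set. The gradient at the true $\beta$ has mean zero and changes by $O(m)$ when one area is changed. McDiarmid's inequality gives $P(|\hat\beta-\beta|>x)\le Ce^{-cmx^2}$.

The derivative of $\Phi_2$ in $\rho$ is the bivariate normal density, which is bounded below here. Applying McDiarmid's inequality to the observed frequency therefore gives the same bound for $\hat\rho$. Replacing $\hat\beta$ by $\beta$ changes $\hat h$ by at most $C_0|\hat\beta-\beta|$, so we may use $\beta$ from now on. Also $|\hat h|\le CL$, which gives $S\le CL^2$.

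Let $z\in J$ lie above the median of $F$. Let $X$ count the values above $z$, and put
$$
\nu=EX\asymp mu(z),\qquad \varrho=\log\big([X]_r^{M^\circ-r}/\nu\big).
$$
The count $X$ is a sum of independent variables in $[0,\bar n]$, and $\nu\ge c$. Bernstein's inequality gives $X-\nu=O_*(\sqrt\nu)$ and
$$
P(|\varrho|>x)\le C\exp\{-c\max(\nu,e^x)\},\qquad x\ge1. \tag{11}
$$
For the lower tail in (11), note that $\varrho<-x$ requires $e^x<\nu$. Outside an event of probability $Ce^{-c\nu}$, there is no clipping and $|X-\nu|\le\nu/2$. Hence $\varrho=(X-\nu)/\nu+O_*(1/\nu)$.

The event $X>0.9M^\circ$ has probability at most $e^{-cm}$ and can be ignored. Otherwise $\hat h(z)\ge-C$ and
$$
-\varrho=\int_z^{\hat h(z)}\ell(y)\,dy,\qquad \ell=\frac{f^\circ}{1-F^\circ}.
$$
On $[-C,CL]$ we have $\ell(y)\asymp1+|y|$ and $|\ell'|=\ell\,|\ell+(\log f^\circ)'|\le CL$. Therefore
$$
|\hat h(z)-z|\le\frac{C|\varrho|}{1+|z|},\qquad
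\hat h(z)-z=-\frac{\varrho}{\ell(z)}+O\big(L|\hat h(z)-z|^2\big).
$$
Since $\zeta(z)=-(X-\nu)/(\nu\ell(z))$, the pointwise claims follow.

To bound $S$, note that $\hat h$ is monotone with range in $[z_--C/L,\,z_++C/L]$. It is thus enough to consider a grid of spacing $\asymp1/L$ in $J$. At grid points with $|z|\le L/2$, we have $|\varrho|\le1/L$ except with probability $\exp(-m^c)$, which is negligible because $e^S\le m^C$. At the other grid points, $L|\hat h(z)-z|\le C|\varrho|$, and $\nu$ grows geometrically from the ends of $J$ inward. Summing (11) over these points gives a tail bound $C\exp(-ce^x)$ for the largest $|\varrho|$. Hence $e^S=O_*(1)$. ∎

### A3. Proof of the upper bound in Theorem 1

Define $h^*(b)=-\infty$ if fewer than $r$ values from the other areas lie below $b$. Define $h^*(b)=+\infty$ if fewer than $r$ lie above $b$, and $h^*(b)=\hat h(b)$ otherwise. Almost surely no sampled value is an atom of $dg$. The definition of $\hat G$ then gives
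$$
\hat\psi(w)=g(0)+\int\big[\hat K(h^*(b)-w)-1\{b\le0\}\big]\,dg(b),
$$
where $\hat K$ is $K$ evaluated at $\hat\theta$. Let $\hat\psi_J$ be the restriction of this integral to $J$. We write $\hat\psi(\hat W)-\psi(W)=D_1+\dots+D_5$, where
$$
\begin{gathered}
D_1=\psi_J(\hat W)-\psi_J(W^c),\qquad D_2=\psi_J(W^c)-\psi_J(W),\qquad D_3=(\hat\psi_J-\psi_J)(\hat W),\\
D_4=(\hat\psi-\hat\psi_J)(\hat W),\qquad D_5=(\psi_J-\psi)(W).
\end{gathered}
$$
Lemma 3 gives $ED_5^2\le CB$.

For the other terms, condition on $Z=z$, which is independent of the fitted quantities. Put $\delta_z=\sum_j\delta(z_j^c)$. By Lemma 4 and (6),
$$
|\hat W-W^c|\le CS/L,\qquad \hat W-W^c=O_*(\delta_z).
$$
For arguments of size $O(L)$, the logarithms of $k$, $K$ and $1-K$ have derivatives $O(L)$ in the argument and $O(L^2)$ in $\theta$. Consequently, moving the argument by $CS/L$ and $\theta$ by $S/L^2$ changes these functions by a factor at most $e^{CS}=O_*(1)$. We call this *stability*.

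*The terms $D_1$ and $D_2$.* Stability gives $D_1=O_*(\psi_J'(W^c)\delta_z)$. The mean value theorem and (8) give
$$
D_2^2\,\pi(z)\le C|t|^2e^{-cL|t|}\psi_J'(W^c)^2\pi(z^c)\le C\,\Theta_1(z^c)\pi(z^c)e^{-cL|t|/2},
$$
because $\delta_z\asymp1/L$ when $t\ne0$. By (9), $ED_1^2+ED_2^2\le CA^\circ$.

*The term $D_3$.* We claim that for $b\in J$,
$$
\begin{aligned}
&\hat K(h^*(b)-\hat W)-K(b-\hat W)\\
&\qquad=k(b-W^c)\Big\{-\zeta(b)+O_*\Big(L\delta(b)^2+L\delta(b)\delta_z+\frac{1+|b-W^c|}{\sqrt m}\Big)\Big\}.
\end{aligned}\tag{12}
$$
Take $b$ above the median of $F$. We first replace $h^*$ by $\hat h$. Events of probability $\exp(-m^c)$ are absorbed in the remainder, since $k(b-W^c)L\delta(b)^2\ge m^{-C}$. This covers $h^*(b)=-\infty$, and it covers $h^*(b)=+\infty$ when $b\le(1+\gamma)L/2$.

For larger $b$ we have $b-W^c\ge cL$, because $W^c\le\gamma L+C$. Stability and Mills' ratio then bound the change by
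$$
Ce^{CS}L^{-1}k(b-W^c)\,1\{h^*(b)=+\infty\}.
$$
The event has probability at most $Ce^{-cmu(b)}$, so the change is $k(b-W^c)\,O_*(L\delta(b)^2)$.

Next we replace $\hat K$ by $K$. Since $|\partial_\theta K(x)|\le C(1+|x|)k(x)$, this produces the last remainder in (12). Finally, the mean value theorem and stability give
$$
K(\hat h(b)-\hat W)-K(b-\hat W)=-k(b-W^c)\{\hat h(b)-b\}\{1+O_*(L\delta(b)+L\delta_z)\}.
$$
Lemma 4 now yields (12).

Each area contains at most $\bar n$ sampled units, so $|\mathrm{Cov}(\hat F(b),\hat F(b'))|\le C\min\{u(b),u(b')\}/m$. Hence
$$
|\mathrm{Cov}(\zeta(b),\zeta(b'))|\le C\delta(b)\delta(b')\Big(\frac{\min\{u(b),u(b')\}}{\max\{u(b),u(b')\}}\Big)^{1/2}.
$$
The last factor has bounded row sums over the blocks in $J$. The integral of the linear term in (12) therefore has mean square at most $C\Theta_2(z^c)$, where
$$
\Theta_2(z)=\sum_{I\subset J}\delta_I^2\Big(\int_Ik(b-W(z))\,dg(b)\Big)^2 .
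$$
By Minkowski's inequality, Cauchy–Schwarz and (6), the three remainders contribute at most constant multiples of $\Theta_2(z^c)$, $\Theta_1(z^c)$ and $\Theta_3(z^c)$ respectively, where
$$
\Theta_3(z)=\frac1m\Big(\int_J(1+|b-W(z)|)\,k(b-W(z))\,dg(b)\Big)^2 .
$$
These functions are regular. Lemma 1 gives
$$
\|k(b-W)\|_2\le Cq(b),\qquad \|(1+|b-W|)k(b-W)\|_2\le C(1+|b|)q(b).
$$
Together with (6), these imply $\int_{J^n}(\Theta_2+\Theta_3)\pi\le CB$. By (9), $ED_3^2\le C(A^\circ+B)$.

*The term $D_4$.* For $b>z_+$, stability and Mills' ratio give
$$
\hat K(h^*(b)-\hat W)\le Ce^{CS}L^{-1}k(z_+-W^c)\,1\{\text{at least } r\text{ values exceed }b\}.
$$
This also holds when $h^*(b)=-\infty$, because then $S\ge L^2$. The event involves at least four areas, so its probability is at most $(Mu(b))^4$. By Cauchy–Schwarz and Minkowski, the upper part of $D_4$ has conditional root mean square at most
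$$
CL^{-1}k(z_+-W^c)\int_{b>z_+}mu(b)\,dg(b). \tag{13}
$$
By (9), $\|k(z_+-W^c)\|_2\le Cq(z_+)$. By (5), $\log\{bu(b)/q(b)\}$ has derivative at most $-1$ beyond $z_+$. Thus the $L^2$ norm of (13) is at most
$$
C\int_{b>z_+}e^{-(b-z_+)}\delta(b)q(b)\,dg(b)\le C\sqrt B .
$$

We have shown that $E(\hat\mu_i^R-\tilde\mu_i)^2\le C(A_i^\circ+B_i)$ at every transformation.

Now let $H_1=h\circ H\in\mathcal N_\Lambda(H)$. Its measure $dg$ is the image under $h$ of the original one, and $|h(b)-b|\le C/(L+|b|)$. Such a move crosses a bounded number of blocks and changes $\delta$ and $q$ by bounded factors. It also changes $k(b-W(z))$ by a bounded factor when $z\in J^n$ and $h(b)\in J$. Hence $B(H_1)\le CB(H)$ and $A^\circ(H_1)\le CA(H)$, which completes the proof. ∎

### A4. Proof of the lower bound in Theorem 1

We use the van Trees inequality (Gill and Levit, 1995). Consider a smooth model with parameter $\xi$ in a cube, and a smooth prior density vanishing on its boundary. For a real target $\Psi_\xi$ and any direction $d$, the Bayes mean squared error is at least
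$$
\frac{(d^tE\nabla\Psi_\xi)^2}{d^t(E\,\mathcal I_\xi+\mathcal I_0)\,d}. \tag{14}
$$
Here $E$ denotes the prior mean, and $\mathcal I_\xi$ and $\mathcal I_0$ are the Fisher information matrices of the model and the prior.

*The prior.* Take a finite family of blocks that includes all those in $J$. For each, choose a smooth function $0\le\chi_I\le\delta_I$ that equals $\delta_I$ on $I$, vanishes at distance more than $1/(1+|b_I|)$ from $I$, and satisfies $|\chi_I'|\le C\delta_I(1+|b_I|)$. The supports have bounded overlap. Put
$$
h_\xi(x)=x+\sum_I\xi_I\chi_I(x),
$$
where the $\xi_I$ are independent with a cosine-squared density on $[-c_1,c_1]$. For a small constant $c_1$, we have $|h_\xi'-1|\le1/2$ and $h_\xi\circ H\in\mathcal N_1(H)$.

Under $h_\xi\circ H$, an area's sampled vector $X=H(Y)$ has density
$$
\pi_\xi(x)=\pi(h_\xi(x))\prod_jh_\xi'(x_j).
$$
Write $Z=h_\xi(X)$ and $\Sigma=\mathrm{Cov}(Z)$. With $\chi=\sum_Id_I\chi_I$, the score in direction $d$ is
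$$
\sum_j\Big[\frac{\chi'(X_j)}{h_\xi'(X_j)}-\chi(X_j)\{\Sigma^{-1}(Z-EZ)\}_j\Big]. \tag{15}
$$
Since $E(|Z|^2\mid Z_j)\le C(1+Z_j^2)$, the information from all areas in this direction is at most
$$
C\sum_Id_I^2\,\delta_I^2(1+|b_I|)^2\,m\sup_Iu\le C|d|^2 .
$$

*The target.* Fix the value $x$ of $X$ in area $i$. The unknown part of the best predictor is $1-n/N\ge c$ times
$$
\Psi_\xi(x)=g(0)+\int\big[K(h_\xi(b)-W_\xi)-1\{b\le0\}\big]\,dg(b),\qquad W_\xi=W(h_\xi(x)).
$$
The prior mean of $\partial\Psi_\xi/\partial\xi_I$ is $P_I(x)-Q_I(x)$, where $P_I$ and $Q_I$ are the prior means of
$$
\frac\gamma n\sum_j\chi_I(x_j)\int k(h_\xi(b)-W_\xi)\,dg(b)
\qquad\text{and}\qquad
\int\chi_I(b)\,k(h_\xi(b)-W_\xi)\,dg(b).
$$
Apply (14) to the data from the other areas with $d_I=P_I(x)-Q_I(x)$, and integrate over $x$. With $\underline\pi=\inf_\xi\pi_\xi$, the Bayes regret in area $i$ is at least
$$
c\int\underline\pi(x)\sum_I\{P_I(x)-Q_I(x)\}^2\,dx. \tag{16}
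$$

*The term $B$.* For each $I$, choose a unit interval that misses the support of $\chi_I$ and lies within bounded distance of $\eta b_I$. Let $\mathcal C_I$ be its $n$-fold product. Then $P_I=0$ on $\mathcal C_I$.

For $x\in\mathcal C_I$ and $b\in I$, the points $x_j$ and $b$ have size $O(1+|b_I|)$. By (6), $h_\xi$ moves them by at most $C/(L+|b_I|)$. Hence
$$
\underline\pi(x)\ge c\pi(x),\qquad k(h_\xi(b)-W_\xi)\asymp k(b-W(x)). \tag{17}
$$
By Lemma 1, $\pi_{b,b'}$ gives mass at least $c$ to $\mathcal C_I$ when $b,b'\in I$. Therefore
$$
\int_{\mathcal C_I}\underline\pi\,Q_I^2\ge c\,\delta_I^2\iint_{I\times I}\Gamma\,dg\,dg\ge c\Big(\int_I\delta q\,dg\Big)^2 .
$$
Sum over $I$, average over the areas, and let the family of blocks increase. This gives $\mathfrak M_1(H)\ge cm^{-1}\sum_iB_i$. We may now assume that this sum is finite.

*The term $A$.* The bounds (17) also hold for $x\in J^n$ and $|b|\le2L$. They give
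$$
\int_{J^n}\pi\sum_{I\subset J}P_I^2\ge cA^\circ,\qquad \int_{J^n}\pi\sum_{I\subset J}Q_I^2\le CB .
$$
Since $P_I^2\le2(P_I-Q_I)^2+2Q_I^2$, (16) and the bound for $B$ yield $m^{-1}\sum_iA_i^\circ\le C\mathfrak M_1(H)$. Lemma 3 and $\mathfrak M_\Lambda\ge\mathfrak M_1$ complete the proof. ∎

### A5. Proof of Theorem 2

For a suitable $C$, put $\bar\delta(z)=m^{-1/2}\exp(z^2/4+C|z|+C)$. Then $\delta\le\bar\delta$ everywhere, and $\bar\delta\ge1$ outside $J$ and within $1/L$ of its ends. Since $1+\kappa\le2-c$, (5) gives $\bar\delta(b)q(b)\le Cm^{-1/2}e^{-cb^2}$. Hence
$$
B\le\Big(\int\delta q\,dg\Big)^2\le\frac Cm\sum_s\Delta_s^2e^{-cs^2}. \tag{18}
$$

Let $\Omega_{ij}(z)=E[\psi_i'(W_i)^2\mid Z_{ij}=z]$. Given $Z_{ij}=z$,
$$
W_i\sim N\big(\rho(z-a_{ij}),\ \kappa_i-\rho^2\big), \tag{19}
$$
and this variance is bounded below because $n_i\ge2$. Also
$$
c\Delta_{\lfloor w\rfloor}\le\psi_i'(w)\le C\sum_s\Delta_se^{-c(s-w)^2}.
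$$
It follows that
$$
\Omega^-(z):=c\sum_s\Delta_s^2e^{-C(s-\rho z)^2}\le\Omega_{ij}(z)\le C\sum_s\Delta_s^2e^{-c(s-\rho z)^2}=:\Omega^+(z).
$$
The densities of the sampled $Z_{ij}$ average to $f$, and $\delta^2f\asymp1/\{m(1+|z|)\}$ on $J$. Therefore
$$
\frac1m\sum_iA_i\ge\frac cm\int_J\frac{\Omega^-(z)}{1+|z|}\,dz,\qquad
\frac1m\sum_iA_i^\circ\le\frac Cm\int_J\frac{\Omega^+(z)}{1+|z|}\,dz. \tag{20}
$$
Taken over $\mathbb R$, both integrals are $\asymp\mathcal S$. Parts (a) and (b) follow from (18), Lemma 3 and Theorem 1, since $0\le T\le1$ implies $\mathcal S\le1$. Under moderate tails, $\Omega^\pm(z)\asymp\Delta_{\lfloor\rho z\rfloor}^2$ and (18) is $O(1/m)$, which gives (c). ∎

### A6. Proof of Theorem 3

Constants may now depend on $g$. Under moderate tails, for every fixed $C\ge 0$,
$$
\int k(b-w)e^{C|b-w|}\,dg(b)\asymp\Delta_{\lfloor w\rfloor}.
$$
Thus $|\psi''|\le C\psi'$ and $\psi'(w)\le Ce^{C|w|}$. Moreover, passing from $H$ to any $H_1\in\mathcal N_\Lambda(H)$ multiplies $\psi'$ by $1+o(1)$, uniformly in $w$.

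By A5, $\mathcal R_m^*\asymp\mathcal R_m(H)$ and $m\mathcal R_m^*\to\infty$. Call a term *negligible* if its average over the areas is $o(\mathcal R_m^*)$. We need two such facts.

First, two sampled units have a covariance matrix with largest eigenvalue $1+\rho<2$. Hence
$$
E\big[\psi'(W)^2\bar\delta(Z_j)\bar\delta(Z_{j'})\big]=O(1/m),\qquad j\ne j'. \tag{21}
$$

Second, let $J'=\{z:|z|\ge t_m,\ mu(z)\ge L\}$, where $t_m\to\infty$ sufficiently slowly. Then
$$
E\big[\psi'(W)^2\delta(Z_j)^21\{Z_j\in J\setminus J'\}\big]\ \text{ is negligible.} \tag{22}
$$
Indeed, the central part contributes $O(e^{Ct_m}/m)$. The two end pieces have length $O(\log L/L)$, while the integrand in (20) changes by a bounded factor over unit intervals.

Since $\bar\delta\ge1$ near and beyond the ends of $J$, these facts show that $\int_\partial\Theta_1\pi$ is negligible. They also allow us to restrict the expectation in $\mathcal R_m^*$ to $\{Z\in J^n,\ Z_j\in J'\}$. Note that $L\delta\to0$ uniformly on $J'$.

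*Upper bound.* We use the decomposition in A3; all bounds are uniform over $\mathcal N_\Lambda(H)$. By (18), $D_4$ and $D_5$ have mean square $O(1/m)$. So does $D_3$, by applying Minkowski's inequality directly to (12) and using $L\delta\le C$, (9) and (18). For $Z\notin J^n$, the contributions of $D_1$ and $D_2$ are at most $C\int_\partial\Theta_1\pi$.

For $z\in J^n$, we have $D_2=0$ and $|D_1|\le\{1+o(1)\}\psi'(W)e^{CS/L}|\hat W-W|$. By Lemma 4,
$$
\hat W-W=\frac\gamma n\sum_j\zeta(z_j)+O_*\Big(\sum_j\big\{L\delta(z_j)^2+(1+|z_j|)m^{-1/2}\big\}\Big).
$$
The remainder and the covariances between different $j$ are negligible by (22) and (21).

On $J'$, the probability that two units of one area both lie beyond $z$ is uniformly of smaller order than the probability that one does. Hence $\mathrm{Var}\,\zeta(z)\le\{1+o(1)\}V(z)$ there. This proves the upper bound.

*Lower bound.* Fix a small $\epsilon>0$. By smoothing and cutting off $\min(e^s,1)$, choose a smooth compactly supported $\omega\ge0$ with
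$$
\omega(0)=1,\qquad \int\omega'(s)^2e^{-s}\,ds\le1+\epsilon .
$$
Take nodes $\pm\sqrt{\epsilon'l}$, $l=1,2,\dots$, with $\epsilon'$ small. In A4, replace the $\chi_I$ by piecewise linear hat functions of height $\delta(y)$ at those nodes $y$ with $|y|\ge t_m/2$ and $mu(y)\ge\sqrt L$. Give the coefficients independent cosine-squared priors on $[-\Lambda/2,\Lambda/2]$.

For large $m$ we have $h_\xi\circ H\in\mathcal N_\Lambda(H)$. Uniformly, $h_\xi'\to1$ and $L|h_\xi(x)-x|\to0$. In particular, $\underline\pi\ge\{1-o(1)\}\pi$ on $J^n$.

For $z\in J'$, use the direction $\chi$ that interpolates $y\mapsto\omega(z(y-z))$ at the nodes. By (5), $f(z+s/z)=\{1+o(1)\}f(z)e^{-s}$ for bounded $s$. So for small $\epsilon'$ and large $m$,
$$
\chi(z)\ge1-\epsilon,\qquad \int\chi'^2f\le(1+3\epsilon)|z|f(z),\qquad \int\chi^2f=O\big(f(z)/|z|\big).
$$
Put $\tilde\chi=\chi\circ h_\xi^{-1}$. By Gaussian integration by parts, the score (15) has variance
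$$
\sum_jE\tilde\chi'(Z_j)^2+E\big[\tilde\chi(Z)^t\Sigma^{-1}\tilde\chi(Z)\big].
$$
Since $V(z)\sim1/\{M|z|f(z)\}$, the total information in this direction is at most $(1+4\epsilon)/V(z)$. The direction involves a bounded number of nodes, so the prior information is at most $C_{\epsilon,\epsilon'}/\{\Lambda^2V(z)\}$. This is below $\epsilon/V(z)$ for large $\Lambda$.

Given $x\in J^n$ with a coordinate in $J'$, let $z$ be such a coordinate with the largest $V$. By (14), the Bayes root mean squared error for $\Psi_\xi(x)$ is at least
$$
(1-C\epsilon)\,\frac\gamma n\,\psi'(W(x))\,V(z)^{1/2}-C_\epsilon\int_J\delta(b)k(b-W(x))\,dg(b).
$$
The last term has mean square $O(1/m)$ by Lemma 1 and (18). Finally, nonnegative numbers $V_j$ satisfy
$$
\max_jV_j\ge\sum_jV_j-\sum_{j\ne j'}\sqrt{V_jV_{j'}} .
$$
Apply this to $V_j=V(x_j)1\{x_j\in J'\}$. By (21) and (22), $\mathfrak M_\Lambda(H)\ge\{1-C\epsilon-o(1)\}\mathcal R_m^*$. ∎

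### A7. Proof of Theorem 4

For $p>1+\kappa$, put
$$
\alpha_1=\frac2{1+\kappa}-\frac2p,\qquad \alpha_2=\frac{p-1-\kappa}{p-1-\kappa+2\rho^2}.
$$
Then $\alpha_1\le\alpha_2$ exactly when $p\le p^*$, so $\alpha(p)=\min(\alpha_1,\alpha_2)$. Both exponents decrease in $\kappa$, and $\kappa_i\le\kappa$ for all $i$.

*Upper bound.* For $H\in\mathcal H_p$, monotonicity and Markov's inequality give
$$
g(z)\le C\exp\{z^2/(2p)+C|z|\}. \tag{23}
$$
Use $\delta\le\min(1,\bar\delta)$ and sum over unit intervals. This gives
$$
B_i\le\Big(\int\delta q_i\,dg\Big)^2\le e^{CL}\max(m^{-1},m^{-\alpha_1}).
$$
Two Gaussian integrals, the second based on (19), give
$$
\psi_i'(w)\le C\exp\Big\{\frac{w^2}{2(p-1+\kappa_i)}+C|w|\Big\},\qquad
\Omega_{ij}(z)\le C\exp\Big\{\frac{\rho^2z^2}{p-1-\kappa_i+2\rho^2}+C|z|\Big\}. \tag{24}
$$
As in (20), $m^{-1}\sum_iA_i^\circ\le e^{CL}m^{-\alpha_2}$. Hence $\mathrm{Reg}(\hat\mu^R,H)\le e^{CL}m^{-\alpha(p)}$ on $\mathcal H_p$.

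*Lower bound.* Take $p'>p$ and choose $H$ with $g(z)=c_2\exp\{z^2/(2p')\}$ for $z\ge1$. For small $c_2$, we have $\mathcal N_1(H)\subset\mathcal H_p$. If $p'<1+\kappa$, then $B_i=\infty$ whenever $n_i=\bar n$, and Theorem 1 gives infinite minimax regret.

If $p'>1+\kappa$, consider an area with $n_i=\bar n$. The first block beyond $z_+$ gives $B_i\ge e^{-CL}m^{-\alpha_1(p')}$. For this $g$ and large positive arguments, the inequalities (24) also hold in reverse, with $p'$ in place of $p$ and the sign of the linear terms changed. Integrating over $z\in[z_+-1,z_+]$ gives $A_i\ge e^{-CL}m^{-\alpha_2(p')}$. Apply Theorem 1 and let $p'\downarrow p$. This proves (a).

*Conditional regret.* For bounded $z$ and large $m$, we have $z\in J^n$, so $D_2=0$. Also
$$
k(b-W(z))\le C\exp\Big\{-\frac{b^2}{2(1-\kappa_i)}+C|b|\Big\}.
$$
By (23), $\Theta_1(z)$ and $\Theta_3(z)$ are $O(1/m)$. The condition on $p$ gives $1/(1-\kappa_i)-1/p>1/2$, so
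$$
\Theta_2(z)\le C\Big(\int\bar\delta(b)k(b-W(z))\,dg(b)\Big)^2=O(1/m).
$$
These bounds control $D_1$ and $D_3$ by A3. Since $p>1$, both (13) and $|D_5|$ are at most $e^{CL}m^{1/p-1/(1-\kappa_i)}=o(m^{-1/2})$. This proves (b). ∎
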